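# Asymptotic Normality of a Bias-Corrected Pseudolikelihood Estimator for Large Fully Visible Boltzmann Machines at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals for fully visible Boltzmann machines rest on the asymptotic normality of the maximum pseudolikelihood estimator, which was established for a fixed number of units $d$. In this article, we show that the same limit law, with the same sandwich covariance, is attained by a polynomial-time estimator from $n\ge d^{1+\epsilon}$ observations, for every $\epsilon>0$, although the model has order $d^2$ parameters. No sparsity, mixing or high-temperature condition is needed. The result covers all machines of bounded width, and the Sherrington–Kirkpatrick and Hopfield models at every positive temperature. The exponent of $d$ is optimal, since no estimator of a weight is uniformly root-$n$ consistent when $d/n\to\infty$. The same estimator learns every bounded-width machine in total variation at the minimax rate $d/\sqrt n$, and the spin-glass models at this rate up to a factor $n^{o(1)}$.

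## 1 Introduction

The Boltzmann machine of [1], when it has no hidden units, is called the fully visible Boltzmann machine (FVBM) or Ising model. It assigns to $x\in\{-1,1\}^d$ the probability

$$
\mathbb P_\theta(X=x)=\frac1{Z(\theta)}\exp\Big(\frac12x^TMx+b^Tx\Big),\tag{1}
$$

where $M$ is symmetric with zero diagonal. The vector $\theta$ lists the $p=d(d+1)/2$ free weights and biases. The *width* of the machine is $\max_j(|b_j|+\sum_l|M_{jl}|)$.

The maximum pseudolikelihood estimator (MPLE) of [3] avoids the constant $Z(\theta)$. Its consistency for the FVBM was shown in [12]. Nguyen and Wood [16] proved its asymptotic normality and derived confidence intervals (CIs) and Wald tests. Their theorem holds $d$ fixed while the sample size $n$ grows. However, pseudolikelihood is needed only when $d$ is large. One would therefore like to know how many observations such inference requires, and whether the answer changes at low temperature, where $Z(\theta)$ is hard to approximate.

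The existing results do not answer these questions. General M-estimation theory gives normality for a logistic regression on $d$ covariates when $n$ exceeds roughly $d^2$ [11], and the jackknife lowers this to roughly $d^{3/2}$ [15]. Both results need moment conditions on the covariates that can fail at low temperature. The theory of [19] reaches $n\asymp d$, but for Gaussian covariates. Debiased penalized estimators [21, 23] require sparsity. The results of [5, 8] allow low temperatures, but concern a fixed number of parameters.

Learning algorithms are known at all temperatures for bounded width [13, 22] and for the Sherrington–Kirkpatrick (SK) model [4], following [10]. These give error bounds rather than limit laws. In total variation, the minimax rate is $d/\sqrt n$ [9]. Polynomial-time estimators come close to this rate under high-temperature or functional-inequality conditions [2, 7]. To the best of our knowledge, the published polynomial-time bounds for general bounded-width machines and for the low-temperature SK model [4, 7] require higher powers of $d$.

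In this article, we construct a polynomial-time estimator $\tilde\theta$ that has the limit law of [16] whenever $d\le n^{1-\gamma}$, for any fixed $\gamma>0$. Each studentized coordinate is within Kolmogorov distance $n^{o(1)}\sqrt{d/n}$ of the standard normal law. We assume only that the operator norm of $M$ and the inputs to the units are not too large.

The proof combines temperature-free inequalities for the pseudolikelihood score, based on the method of [6], with a recursion that removes bias to any polynomial order. The recursion uses Taylor expansions whose factors come from independent samples, a device from functional estimation [14, 18]. The new ingredient is a modified link function that keeps the recursion contracting even where the expansion is invalid.

Section 2 defines the estimator. Section 3 proves its asymptotic normality and derives CIs and tests. Section 4 verifies the assumptions in examples, and proves the lower bound and the total variation result. Section 5 concludes.

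## 2 Bias-Corrected Pseudolikelihood Estimation

Let $X_1,\dots,X_n$ be iid from (1) with parameter $\theta^0$, whose weights and biases are $M$ and $b$. Let $\mathbb V$ be the space of real $d\times d$ matrices and $\mathbb S$ its symmetric subspace. We regard the $j$th row of $u\in\mathbb V$ as the function

$$
u_j(x)=u_{jj}+\sum_{l\ne j}u_{jl}x_l .
$$

We identify a parameter vector with the matrix $M+\operatorname{diag}(b)\in\mathbb S$. For $u\in\mathbb S$, products such as $a^Tu$ refer to the corresponding $p$-vector.

The input to unit $j$ is $h_j(x)=\theta^0_j(x)$. With $f=\tanh$, the conditional mean of unit $j$ given the others is $f(h_j)$. Put

$$
\varepsilon_j(x)=x_j-f(h_j(x)),\qquad S_u(x)=\sum_{j=1}^d\varepsilon_j(x)u_j(x).
$$

The log-pseudolikelihood of one observation is $\sum_j\{x_j\theta_j(x)-\log(2\cosh\theta_j(x))\}$. At $\theta^0$, its gradient $s(x)$, expected negative Hessian $I_1$, and gradient covariance $I_2$ are given, for $u\in\mathbb S$, by

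$$
u^Ts=S_u,\qquad u^TI_1u=\sum_j\mathbb E[f'(h_j)u_j^2],\qquad u^TI_2u=\mathbb ES_u^2 .
$$

For fixed $d$, the limiting covariance of the MPLE is $I_0=I_1^{-1}I_2I_1^{-1}$ [16].

Two difficulties arise when $d$ grows. Firstly, a logistic fit with $d$ covariates typically has bias of order $d/n$, which exceeds $n^{-1/2}$ when $n\ll d^2$. Secondly, at low temperature a large group of units may reverse together with small probability. An estimation error that is small in mean square can then be large on rare configurations, where a Taylor correction is invalid.

### 2.1 The Estimator

Fix $\gamma\in(0,1)$, and set

$$
\rho=\sqrt{d/n},\qquad\tau=\rho^{1/2},\qquad q=\lceil10/\gamma\rceil .
$$

For $v\in\mathbb R$ and $y=(y_0,\dots,y_q)$, define

$$
T(v;y)=f(y_0)+f'(y_0)(v-y_0)+\sum_{i=2}^q\frac{f^{(i)}(y_0)}{i!}\prod_{k=1}^i(y_k-y_0).
$$

If the $y_k$ are independent, accurate and unbiased estimates of $h$, then $T(y_1;y)$ is nearly unbiased for $f(h)$.

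We also need a version of $T$ that is safe for arbitrary $y$. Let $\bar f(v)=\int_0^v\max\{f'(z),\tau^{1/2}\}\,dz$. Let $w(z;y_0)$ equal $\bar f'(y_0)$ if $|z-y_0|\le\tau$, and $\bar f'(z)$ otherwise. Writing $[\cdot]_\tau$ for clipping to $[-\tau,\tau]$, define

$$
F(v;y)=\bar f(y_0)+\int_{y_0}^vw(z;y_0)\,dz+\sum_{i=2}^q\frac{f^{(i)}(y_0)}{i!}\prod_{k=1}^i[y_k-y_0]_\tau .
$$

Thus $F(\cdot\,;y)$ is exactly affine near $y_0$, and its slope always lies in $[\tau^{1/2},1]$.

**Step 1.** The estimator of level $0$ is $0\in\mathbb V$. An estimator of level $t+1$ uses $q+1$ estimators $\hat\theta^{(0)},\dots,\hat\theta^{(q)}$ of level $t$, computed from disjoint data, which we call its *copies*. It also uses two fresh blocks of observations, with empirical averages $P$ and $P'$. Put $y_{jk}(x)=\hat\theta^{(k)}_j(x)$ and $y_j=(y_{j0},\dots,y_{jq})$. The $j$th row $\vartheta_j$ of the new estimator solves

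$$
P'\big[u_j\{F(\vartheta_j;y_j)-F(y_{j1};y_j)\}\big]=P\big[u_j\{x_j-F(y_{j1};y_j)\}\big]\quad\text{for all rows }u_j.\tag{2}
$$

**Step 2.** Take $q+1$ copies of level $4q$ and one fresh block $P'$, and define $y_j$ as above. The total number $B$ of blocks used so far depends only on $\gamma$. Give each of them size $\lfloor n/(B\log n)\rfloor$, and let $\bar P$ average over the remaining $N=(1-o(1))n$ observations. Define $\hat s$ by

$$
u^T\hat s(x)=\sum_ju_j(x)\{x_j-T(y_{j1}(x);y_j(x))\},\qquad u\in\mathbb S .
$$

The final estimator $\tilde\theta\in\mathbb S$ solves the linear system

$$
\sum_jP'\big[f'(y_{j0})\,u_j\,(\tilde\theta_j-y_{j1})\big]=\bar P[u^T\hat s]\quad\text{for all }u\in\mathbb S.\tag{3}
$$

We estimate $I_0$ by $\hat I_0=\hat I_1^{-1}\hat I_2\hat I_1^{-1}$, where

$$
u^T\hat I_1u=\sum_jP'[f'(y_{j0})u_j^2],\qquad\hat I_2=\bar P[\hat s\hat s^T].
$$

If a system has no unique solution, we return zero.

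Equation (2) is the stationarity condition of a convex function whose condition number, in the norm $(P'u_j^2)^{1/2}$, is at most $\tau^{-1/2}$. Preconditioned gradient descent solves it to any inverse-polynomial accuracy in polynomial time. An error of $n^{-5}$ in that norm is absorbed by the remainder in Lemma 5. The procedure requires no knowledge of $\theta^0$.

## 3 Asymptotic Normality

We let $n\to\infty$, and allow $d$ and $\theta^0$ to depend on $n$. The assumptions are as follows.

**C1** The dimension satisfies $2\le d\le n^{1-\gamma}$.

**C2** The weights satisfy $\|M\|_{\rm op}\le n^{o(1)}$.

**C3** For some $\Lambda=o(\log n)$, we have $\max_j|h_j(X)|\le\Lambda$ with overwhelming probability.

Here, an event has *overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$. We write $Y\prec Y'$ if $|Y|\le n^{o(1)}Y'$ with overwhelming probability, for a deterministic factor $n^{o(1)}$. All such bounds are uniform over units, observations and test vectors, so any polynomial number of them hold simultaneously. The letter $C$ denotes constants depending at most on $\gamma$, and $n$ is always taken large. By C1, $\rho\le n^{-\gamma/2}$ and $\rho^q\le n^{-5}$.

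We equip $\mathbb V$ with the inner product $\langle u,v\rangle=\sum_j\mathbb E[u_j(X)v_j(X)]$. The symbol $\|\cdot\|$ denotes the resulting norm, its restriction to a row, or the induced operator norm. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

### 3.1 Main Results

The first two lemmas hold for every FVBM with $d\ge2$. Let

$$
K=1+\|M\|_{\rm op}+\|M\|_{\rm op}^2,\qquad\omega=\min_j\mathbb Ef'(h_j),\qquad L=K/\omega^2 .
$$

Write $\partial_j\phi=\frac12(\phi|_{x_j=1}-\phi|_{x_j=-1})$. If $g$ does not depend on $x_j$, then conditioning on the other units gives

$$
\mathbb E[\varepsilon_jg\phi]=\mathbb E[f'(h_j)\,g\,\partial_j\phi].\tag{4}
$$

**Lemma 1.** *For $a\in\mathbb R^d$, we have $\mathbb E(a^T\varepsilon)^2\le K|a|^2$ and $\operatorname{Var}(a^TX)\ge|a|^2/L$. Consequently, if $U$ is the off-diagonal part of $u\in\mathbb V$, then*

$$
|U|^2\le L\|u\|^2,\qquad\max_xu_j(x)^2\le5dL\|u_j\|^2.\tag{5}
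$$

*Proof.* Let $J_{lj}=\partial_l\varepsilon_j$. Since $|f''|\le1$, Taylor's theorem gives

$$
\big|J_{lj}-\mathbf 1_{l=j}+M_{lj}f'(h_j)\big|\le M_{lj}^2 .
$$

The symmetric matrix $(M_{lj}^2)$ has row sums at most $\|M\|_{\rm op}^2$. Hence $\|J\|_{\rm op}\le K$ at every $x$. Applying (4) with $\phi=a^T\varepsilon$ gives the first claim. Applying it with $\phi=a^Tx$ gives

$$
\omega|a|^2\le\operatorname{Cov}(a^T\varepsilon,a^TX)\le\sqrt K\,|a|\operatorname{Var}(a^TX)^{1/2},
$$

which is the second claim. Used row by row, it yields $|U|^2\le L\|u\|^2$ and

$$
|u_j(x)|\le|\mathbb Eu_j|+2\sqrt{dL}\operatorname{Var}(u_j)^{1/2}.
$$

The Cauchy–Schwarz inequality completes the proof. □

**Lemma 2.** *For $u\in\mathbb V$ and $\lambda\in\mathbb R$, we have $\mathbb ES_u=0$ and*

$$
\mathbb ES_u^2\le4L^2\|u\|^2,\qquad\mathbb Ee^{\lambda S_u}\le\exp(16\lambda^2L^2d\|u\|^2).\tag{6}
$$

*Moreover, for an absolute constant $C$,*

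$$
\mathbb Ee^{S_u}\le\exp(CL^2\|u\|^2)\quad\text{whenever }\|u\|^2\le(CL^2d\log d)^{-1}.\tag{7}
$$

*Proof.* Write $S=S_u$ and $g=(u_j(x))_j$. The mean vanishes by (4). The discrete product rule gives

$$
\partial_lS=\sum_jJ_{lj}g_j+\sum_j(\varepsilon_j-2x_lJ_{lj})U_{jl},
$$

and therefore

$$
|\nabla S|\le K|g|+|U^T\varepsilon|+2K|U|.\tag{8}
$$

By Lemma 1, $\mathbb E|U^T\varepsilon|^2\le K|U|^2$. By (4), $\mathbb ES^2\le\mathbb E[|g||\nabla S|]$. The variance bound follows from (5), (8) and $K\le L$.

Next, (5), (8) and $|\varepsilon|\le2\sqrt d$ show that $|g||\nabla S|\le\nu:=16L^2d\|u\|^2$ everywhere. Fix $j$, let $\pi_\pm$ be the conditional probabilities of $x_j=\pm1$, and let $S^\pm$ be the corresponding values of $S$. We have $f'(h_j)=4\pi_+\pi_-$ and $|e^a-e^{a'}|\le|a-a'|(e^a+e^{a'})/2$, so

$$
f'(h_j)\,|\partial_je^{\lambda S}|\le2|\lambda||\partial_jS|\big(\pi_+e^{\lambda S^+}+\pi_-e^{\lambda S^-}\big).
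$$

By (4), $\psi(\lambda)=\mathbb Ee^{\lambda S}$ satisfies $|\psi'|\le2|\lambda|\nu\psi$. Integration proves (6).

Finally, suppose that $0<\nu\le1/(8\log d)$. Taking $\lambda=1/(2\nu)\ge2$, we obtain

$$
\mathbb E[e^{2|S|};|S|>1]\le2e^{2-\lambda+\lambda^2\nu}=2e^2e^{-1/(4\nu)}\le16e^2\nu/d .
$$

Since $\mathbb Ee^S\le1+\frac e2\mathbb ES^2+\mathbb E[e^{2|S|};|S|>1]$, this proves (7). □

We now assume C1–C3, so that $L\le n^{o(1)}$. For functions $\phi=(\phi_1,\dots,\phi_d)$ and an empirical average $P$, define the block-diagonal operator $\mathsf P[\phi]$ on $\mathbb V$ by

$$
\langle u,\mathsf P[\phi]v\rangle=\sum_jP[\phi_ju_jv_j].
$$

Define $\mathsf E[\phi]$ in the same way from the expectation, and put $\mathsf H=\mathsf E[f'(h)]$. By (5) and C3,

$$
\|u\|^2\ge\langle u,\mathsf Hu\rangle\ge f'(\Lambda)\big\{1-5dL\,\mathbb P(\max_j|h_j|>\Lambda)\big\}\|u\|^2\ge n^{-o(1)}\|u\|^2.\tag{9}
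$$

This is a quantitative form of the nonsingularity that is assumed in [12, 16].

For $v\in\{1,\rho^2\}$, we say that a random $\xi\in\mathbb V$ belongs to the class $\mathcal G(v)$ if, for some deterministic $1\le\kappa\le n^{o(1)}$,

$$
\mathbb E\exp\langle a,\xi\rangle\le\exp(\kappa v\|a\|^2/n)\quad\text{whenever }\|a\|\le n/(\kappa\sqrt d).
$$

**Lemma 3.** *Let $P$ average over any one of the blocks, including the last, and define $\zeta\in\mathbb V$ by $\langle u,\zeta\rangle=PS_u$.*

*(a) For fixed $\phi$ with $|\phi_j|\le1$, we have $\|\mathsf P[\phi]-\mathsf E[\phi]\|\prec\rho$. In particular, with overwhelming probability, $\frac12\|u_j\|^2\le Pu_j^2\le2\|u_j\|^2$ for all $u$ and $j$.*

*(b) If a fixed function $D$ satisfies $\mathbb ED^2\le\eta^2$ and $D^2\le5dL\eta^2$, then $\sup_{\|u_j\|=1}|(P-\mathbb E)[u_jD]|\prec\rho\eta$.*

*(c) We have $\zeta\in\mathcal G(1)$. A sum of boundedly many members of $\mathcal G(v)$, independent or not, belongs to $\mathcal G(v)$.*

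*(d) Let $\xi\in\mathcal G(1)$, and let $\mathsf B$ be a random operator independent of $\xi$, with $\|\mathsf B\|\prec\sqrt v$. After $\mathsf B$ is replaced by zero on the event that this bound fails, $\mathsf B\xi\in\mathcal G(v)$.*

*(e) If $\xi\in\mathcal G(v)$ and $a$ is independent of $\xi$, then $\langle a,\xi\rangle\prec\|a\|\sqrt{v/n}$.*

*Proof.* Let $e_j(x)\in\mathbb V$ represent evaluation, so that $\langle e_j(x),u\rangle=u_j(x)$. By (5), $\|e_j(x)\|^2\le5dL$.

Parts (a) and (b) follow from the matrix Bernstein inequality [20], because the block has size $n^{1-o(1)}$. In (a), the summands $\phi_je_j\otimes e_j$ have norm and second moment at most $5dL$. In (b), the summands $De_j$ have norm at most $5dL\eta$ and mean squared norm at most $5dL\eta^2$.

Part (c) follows from (7), independence of the observations, and Hölder's inequality. Part (d) follows by conditioning on $\mathsf B$. For (e), condition on $a$ and rescale it to have norm $\sqrt{n/v}/\kappa$, which is admissible because $v\ge d/n$. Then $\mathbb Ee^{\pm\langle a,\xi\rangle}\le e$, so $|\langle a,\xi\rangle|\le\log^2n$ with overwhelming probability. □

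We use two consequences repeatedly. By (e), if $\xi\in\mathcal G(1)$, then $\xi_j(X_i)\prec\rho$ for every observation $X_i$ independent of $\xi$. By (a), with overwhelming probability, $\|\mathsf P[\phi]\|\le2\max_{i,j}|\phi_j(X_i)|$ for all $\phi$, including random ones, where $i$ ranges over the block.

The next lemma describes the two link functions. In part (b), the vector $y$ is unrestricted. This replaces any tail assumption on linear forms in $X$.

**Lemma 4.** *(a) Let $y_k=h+\delta_k$ for $k=0,\dots,q$. Then*

$$
T(y_1;y)=f(h)+\sum_{k=1}^qG_k\delta_k+R,\tag{10}
$$

*where $G_k$ depends only on $h,\delta_0,\dots,\delta_{k-1}$. If $\max_k|\delta_k|\le\delta\le1$, then $|G_1-f'(h)|\le C\delta$, $|G_k|\le C\delta$ for $k\ge2$, and $|R|\le C\delta^{q+1}$.*

*(b) Suppose that $|h|\le\Lambda$, and that $v,y^\circ_0,\dots,y^\circ_q$ are within $\tau/8$ of $h$. Then, for every $y\in\mathbb R^{q+1}$,*

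$$
|F(v;y)-T(v;y^\circ)|\le C\tau\max_k|y_k-y_k^\circ|.\tag{11}
$$

*Proof.* The function $T(y_1;y)$ is affine in each of $\delta_1,\dots,\delta_q$. When these all vanish, it is the Taylor polynomial of $f$ about $y_0$, evaluated at $h$, and hence equals $f(h)+R$. Restoring them one at a time gives (10), with

$$
G_k=\sum_{i=k}^q\frac{f^{(i)}(h+\delta_0)}{i!}(-\delta_0)^{i-k}\prod_{l=1}^{k-1}(\delta_l-\delta_0).
$$

The bounds follow because each derivative of $f$ is bounded.

For (b), note that $\bar f=f$ on $[-\Lambda-1,\Lambda+1]$, since $f'(\Lambda+1)\ge n^{-o(1)}>\tau^{1/2}$. Put $\beta=\max_k|y_k-y_k^\circ|$.

Suppose first that $\beta>\tau/8$. Since $\bar f'$ is $1$-Lipschitz, $|F(v;y)-\bar f(v)|\le C\tau^2$ for every $y$. Also, $|T(v;y^\circ)-f(v)|\le C\tau^2$. These bounds give (11).

Suppose next that $\beta\le\tau/8$. No clipping occurs and $|v-y_0|\le\tau$, so $F(v;y)=T(v;y)$. On the segment from $y^\circ$ to $y$, every partial derivative of $T(v;\cdot)$ is at most $C\tau$ in absolute value. Indeed, the first two terms of $T$ together have $y_0$-derivative $f''(y_0)(v-y_0)$, and each other term has at least two factors of size at most $\tau$. This again gives (11). □

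**Lemma 5.** *For $0\le t\le4q$, an estimator of level $t$ can be written as $\theta^0+\xi+r$, where $\xi$ and $r$ are functions of the data that it uses,*

$$
\xi\in\mathcal G(1),\qquad\text{and}\qquad\max_j\|r_j\|\prec\rho^{t/4}.
$$

*Proof.* For $t=0$, take $\xi=0$ and $r=-\theta^0$. By (5),

$$
\|\theta^0_j\|^2\le\Lambda^2+5dL\|\theta_j^0\|^2\,\mathbb P(|h_j|>\Lambda),
$$

so $\|\theta_j^0\|\le2\Lambda$.

Now suppose that the claim holds at level $t<4q$, and write $\hat\theta^{(k)}=\theta^0+\xi^{(k)}+r^{(k)}$. We first construct the new $\xi$, and then show that $\theta^0+\xi$ nearly solves (2).

Put $y^\circ_{jk}(x)=h_j(x)+\xi_j^{(k)}(x)$. Apply Lemma 4(a) to $y_j^\circ$, obtaining functions $G_{jk}$ and $R_j$, and write $G_k=(G_{jk})_j$. Let $\zeta$ be as in Lemma 3 for the block $P$. Define $\mathsf A=\mathsf P'[(f'(y^\circ_{j0}))_j]$ and

$$
\xi=\mathsf A^{-1}\zeta+\big(\mathsf{Id}-\mathsf A^{-1}\mathsf P[G_1]\big)\xi^{(1)}-\sum_{k=2}^q\mathsf A^{-1}\mathsf P[G_k]\xi^{(k)}.\tag{12}
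$$

At all observations of the two fresh blocks, $\xi_j^{(k)}(x)\prec\rho$. Hence $\|\mathsf A-\mathsf H\|\prec\rho$, and by (9) every operator in (12) has norm $\prec1$.

Each of these operators is independent of the vector on which it acts. For $\zeta$, this holds because $\mathsf A$ uses only $P'$ and copy $0$. For $\xi^{(k)}$, it holds because $G_k$ uses only copies $0,\dots,k-1$. We truncate the operators as in Lemma 3(d). Then $\xi\in\mathcal G(1)$, and (12) holds with overwhelming probability.

The same independence holds jointly with any observation $x$ of $P'$. We may thus apply Lemma 3(e) to each term of (12), taking for $a$ the adjoint of its operator applied to $e_j(x)$. This gives

$$
\xi_j(x)\prec\rho\quad\text{at every observation of }P'.\tag{13}
$$

Fix $j$, and put $\vartheta^\circ_j=h_j+\xi_j$. By (10), equation (12) says that, for all $u_j$,

$$
P'\big[u_j\{T(\vartheta_j^\circ;y_j^\circ)-T(y_{j1}^\circ;y_j^\circ)\}\big]=P\big[u_j\{x_j-T(y_{j1}^\circ;y_j^\circ)+R_j\}\big].
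$$

Let $D=F(y_{j1};y_j)-T(y^\circ_{j1};y_j^\circ)$. At $\vartheta_j=\vartheta_j^\circ$, the left side of (2) minus its right side therefore equals

$$
P'\big[u_j\{F(\vartheta_j^\circ;y_j)-T(\vartheta_j^\circ;y_j^\circ)\}\big]+(P-P')[u_jD]+P[u_jR_j].\tag{14}
$$

We bound these three terms uniformly over $\|u_j\|=1$. Let

$$
\beta(x)=\sum_k|r_j^{(k)}(x)|,\qquad\eta=\sum_k\|r_j^{(k)}\|\prec\rho^{t/4}.
$$

Call $x$ *regular* if $|h_j(x)|\le\Lambda$ and $|\xi_j^{(k)}(x)|\le\tau/8$ for all $k$. With overwhelming probability, all observations of both blocks are regular.

By (11) and (13), the expression in braces in (14) is at most $C\tau\beta$ in absolute value on the block $P'$. By Lemma 3(a) and the Cauchy–Schwarz inequality, the first term is $\prec\tau\eta$.

At a regular $x$, we have $|D|\le C\beta$, because $F$ is $1$-Lipschitz in $v$ and (11) applies at $v=y^\circ_{j1}$. Conditionally on the copies, $D\mathbf 1_{\rm regular}$ is a fixed function. By (5), it satisfies the hypotheses of Lemma 3(b), with $C\eta$ in place of $\eta$. The second term is thus $\prec\rho\eta$.

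The third term is $\prec\rho^{q+1}$ by Lemma 4(a).

Finally, $F$ has slope at least $\tau^{1/2}$, and $P'u_j^2\ge\|u_j\|^2/2$ for all $u_j$. Hence (2) has a unique solution $\vartheta_j$. Testing with $u_j=\vartheta_j^\circ-\vartheta_j$ gives

$$
\|\vartheta_j-\vartheta_j^\circ\|\prec\tau^{-1/2}(\tau\eta+\rho\eta+\rho^{q+1})\prec\rho^{(t+1)/4}.
$$

The induction is completed by setting $r=\vartheta-\theta^0-\xi$. □

We can now give the main theorem. For a nonzero $a\in\mathbb R^p$, put

$$
\sigma_a^2=\frac{a^TI_0a}{a^TI_1^{-1}a}.
$$

Lemma 7 below shows that $\sigma_a^2\ge n^{-o(1)}$ for every coordinate vector $a$.

**Theorem 6.** *Assume C1–C3. Then*

$$
\tilde\theta-\theta^0=I_1^{-1}\bar Ps+\xi+r,\tag{15}
$$

*where $\xi,r\in\mathbb S$, $\xi\in\mathcal G(\rho^2)$ and $\|r\|\prec n^{-4}$. Uniformly over deterministic $a$ with $a^TI_1^{-1}a=1$,*

$$
\sqrt N\,a^T(\tilde\theta-\theta^0-I_1^{-1}\bar Ps)\prec\sqrt{d/n},\qquad a^T(\hat I_0-I_0)a\prec\sqrt{d/n}.\tag{16}
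$$

*With $\Phi$ denoting the standard normal distribution function, uniformly over $a\ne0$,*

$$
\sup_z\left|\mathbb P\left(\frac{\sqrt N\,a^T(\tilde\theta-\theta^0)}{(a^T\hat I_0a)^{1/2}}\le z\right)-\Phi(z)\right|\le\frac{n^{o(1)}}{\sigma_a^2}\sqrt{\frac dn}.\tag{17}
$$

*Proof.* By Lemma 5, the errors of the copies in Step 2 are $\delta^{(k)}=\xi^{(k)}+r^{(k)}$, with $\xi^{(k)}\in\mathcal G(1)$ and $\|r^{(k)}\|\prec\sqrt d\,n^{-5}$. In particular, $\delta_j^{(k)}(x)\prec\rho$ at all observations of $P'$ and $\bar P$. Apply Lemma 4(a) to these errors, obtaining $G_{jk}$ and $R_j$.

Let $\Pi$ be the orthogonal projection of $\mathbb V$ onto $\mathbb S$, and let $\mathsf A=\mathsf P'[(f'(y_{j0}))_j]$. On $\mathbb S$, the operators $\mathsf I=\Pi\mathsf H\Pi$ and $\hat{\mathsf I}=\Pi\mathsf A\Pi$ represent the quadratic forms $I_1$ and $\hat I_1$. Let $\zeta$ correspond to $\bar P$, so that $\mathsf I^{-1}\Pi\zeta=I_1^{-1}\bar Ps$. Equations (3) and (10) give

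$$
\hat{\mathsf I}(\tilde\theta-\theta^0)=\Pi\Big\{\zeta+(\mathsf A-\bar{\mathsf P}[G_1])\delta^{(1)}-\sum_{k=2}^q\bar{\mathsf P}[G_k]\delta^{(k)}-r'\Big\},
$$

where $\langle u,r'\rangle=\sum_j\bar P[u_jR_j]$, and hence $\|r'\|\prec\sqrt d\,n^{-5}$.

By Lemmas 3(a) and 4(a), the operators $\mathsf A-\mathsf H$, $\bar{\mathsf P}[G_1]-\mathsf H$, and $\bar{\mathsf P}[G_k]$ for $k\ge2$ all have norm $\prec\rho$. By (9), $\|\hat{\mathsf I}^{-1}\|\prec1$ and $\|\hat{\mathsf I}^{-1}-\mathsf I^{-1}\|\prec\rho$. Up to a vector of norm $\prec n^{-4}$, the difference $\tilde\theta-\theta^0-\mathsf I^{-1}\Pi\zeta$ thus equals

$$
(\hat{\mathsf I}^{-1}-\mathsf I^{-1})\Pi\zeta+\hat{\mathsf I}^{-1}\Pi(\mathsf A-\bar{\mathsf P}[G_1])\xi^{(1)}-\sum_{k=2}^q\hat{\mathsf I}^{-1}\Pi\bar{\mathsf P}[G_k]\xi^{(k)}.
$$

Each operator here has norm $\prec\rho$ and is independent of the vector on which it acts. Lemma 3(c) and (d) prove (15).

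Now let $a^TI_1^{-1}a=1$. By (9), $|a^Tv|\le(v^TI_1v)^{1/2}\le\|v\|$ for $v\in\mathbb S$. Lemma 3(e) gives the first part of (16).

For the second part, set $u=I_1^{-1}a$ and $\hat u=\hat I_1^{-1}a$. Then

$$
\|u\|\le n^{o(1)},\qquad\|\hat u-u\|\prec\rho,\qquad a^TI_0a=\mathbb ES_u^2,\qquad a^T\hat I_0a=\bar P(\hat u^T\hat s)^2 .
$$

The vector $\hat u$ depends only on $P'$ and copy $0$. At an observation $x$ of $\bar P$, equation (10) gives

$$
S_{\hat u}(x)-\hat u^T\hat s(x)=\sum_{k=1}^q\langle a_k,\delta^{(k)}\rangle+\sum_j\hat u_j(x)R_j(x),
$$

where $a_k=\sum_j\hat u_j(x)G_{jk}(x)e_j(x)$. The vector $a_k$ is independent of copy $k$. Since the $e_j(x)$ are mutually orthogonal, $\|a_k\|^2\prec d\sum_j\hat u_j(x)^2$. By Lemma 3(e), the displayed difference is $\prec\rho\{\sum_j\hat u_j(x)^2\}^{1/2}$. Lemma 3(a) then yields

$$
\bar P(S_{\hat u}-\hat u^T\hat s)^2\prec\rho^2 .
$$

Next, condition on $\hat u$. By (6), $S_{\hat u}^2$ has mean $\hat u^TI_2\hat u\prec1$, and truncation at $n^{o(1)}d$ changes its law and mean by less than any power of $n$. The truncated variable has variance at most $n^{o(1)}d$. Bernstein's inequality gives $\bar PS_{\hat u}^2-\hat u^TI_2\hat u\prec\rho$. Also, $\hat u^TI_2\hat u-u^TI_2u\prec\rho$ by (6). These three estimates prove the second part of (16).

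For (17), we may normalize $a$ as above and assume that $\sigma_a^2\ge\rho$. The variable $S_u$ has mean zero and variance $\sigma_a^2\le n^{o(1)}$. The same truncation gives $\mathbb E|S_u|^3\le n^{o(1)}\sqrt d\,\sigma_a^2$. By the Berry–Esseen theorem, $\sqrt N\bar PS_u/\sigma_a$ is within Kolmogorov distance $n^{o(1)}\rho/\sigma_a$ of $\Phi$. By (16), the studentized statistic differs from this variable by a shift $\prec\rho/\sigma_a$ and a relative change of variance $\prec\rho/\sigma_a^2$. This proves (17). □

### 3.2 Statistical Inference

Call $a$ *$m$-local* if there is a set $\mathcal R$ of at most $m$ units such that $a^T\theta$ involves only biases of units in $\mathcal R$ and weights with an endpoint in $\mathcal R$. Every coordinate is $1$-local, as is every linear combination of the $d$ parameters of one unit.

**Lemma 7.** *Under C1–C3, if $a$ is $m$-local, then $\sigma_a^2\ge n^{-o(1)}/m^2$.*

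*Proof.* Let $a^TI_1^{-1}a=1$ and $u=I_1^{-1}a$. For $v\in\mathbb S$, define

$$
Q_v(x)=\sum_{j<l}v_{jl}x_jx_l+\sum_jv_{jj}x_j .
$$

Since $\partial_jQ_v=v_j$, equation (4) gives $\mathbb E[S_uQ_v]=u^TI_1v=a^Tv$.

Let $v$ agree with $u$ on the rows and columns indexed by $\mathcal R$, and vanish elsewhere. Then $a^Tv=a^Tu=1$, and

$$
Q_v=\sum_{j\in\mathcal R}x_ju_j(x)-\sum_{j<l;\ j,l\in\mathcal R}u_{jl}x_jx_l .
$$

By (5), $(\mathbb EQ_v^2)^{1/2}\le2m\sqrt L\|u\|\le mn^{o(1)}$. The Cauchy–Schwarz inequality gives $1\le\sigma_a^2\,\mathbb EQ_v^2$, as required. □

In the next statement, $\theta_{[k]}$ is the $k$th of the $p$ coordinates of $\theta$.

**Corollary 8.** *Assume C1–C3, and fix $\alpha\in(0,1)$.*

*(a) Uniformly in $k$, the interval*

$$
\tilde\theta_{[k]}\pm\Phi^{-1}(1-\alpha/2)\sqrt{(\hat I_0)_{kk}/N}
$$

*covers $\theta^0_{[k]}$ with probability $1-\alpha+o(1)$.*

*(b) If the normal quantile is replaced by $\sqrt{2\log(2p/\alpha)}$, then all $p$ intervals cover simultaneously with probability at least $1-\alpha-o(1)$.*

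*(c) For any set $\mathcal J$ of $m$ coordinates, with $m$ fixed,*

$$
N(\tilde\theta_{\mathcal J}-\theta^0_{\mathcal J})^T\big[(\hat I_0)_{\mathcal J\mathcal J}\big]^{-1}(\tilde\theta_{\mathcal J}-\theta^0_{\mathcal J})\xrightarrow{D}\chi^2_{(m)} .
$$

*Proof.* Part (a) follows from (17) and Lemma 7.

For (b), let $z=\sqrt{2\log(2p/\alpha)}$. Apply Bernstein's inequality to $S_u$, truncated at $n^{o(1)}\sqrt d$, and use (16). Each interval fails with probability at most

$$
2\exp\{-(1-n^{o(1)}\rho)z^2/2\}+O(n^{-3})=(1+o(1))\alpha/p .
$$

A union bound gives (b).

For (c), standardize by $[(I_0)_{\mathcal J\mathcal J}]^{-1/2}$. Every linear combination of the resulting coordinates is $m$-local. Theorem 6 and the Cramér–Wold device give a standard normal limit. By (16) and polarization, the standardized covariance estimate tends to the identity. □

By (5), (6) and (9), the intervals in (a) for the weights have length $n^{-1/2+o(1)}$. For bounded width, their length is $O_P(n^{-1/2})$.

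## 4 Scope and Optimality

### 4.1 Examples

**Proposition 9.** *Assume C1. Conditions C2 and C3 hold for every sequence of machines of width $o(\log n)$. For any fixed $\beta,\lambda,\alpha>0$, they also hold, with probability tending to one over the weights, in the following models.*

*(a) Gaussian spin glasses: $M_{jl}=\bar M_{jl}+\varsigma_{jl}g_{jl}$, where $(\bar M,b)$ is deterministic of width at most $\lambda$, the $g_{jl}$ for $j<l$ are independent standard normal variables, and $\max_j\sum_l\varsigma_{jl}^2\le\beta^2$. This includes the SK model at inverse temperature $\beta$.*

*(b) Hopfield models: $M$ is the off-diagonal part of $\beta YY^T/d$, where $Y$ is a $d\times\lceil\alpha d\rceil$ matrix of independent uniform signs, $b$ is deterministic with $\max_j|b_j|\le\lambda$, and $d\to\infty$.*

*Proof.* The width bounds both $\|M\|_{\rm op}$ and $|h_j|$, which proves the first claim. In the rest of this proof, constants may depend on $\beta$, $\lambda$ and $\alpha$.

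In (a), the Gaussian series inequality [20] gives

$$
\mathbb P(\|M-\bar M\|_{\rm op}>z)\le2de^{-z^2/(2\beta^2)}.
$$

Taking $z=2\beta\sqrt{\log n}$ proves C2. In (b), the standard norm bound for sign matrices gives $\|Y\|_{\rm op}^2\le Cd$ with probability tending to one, which also proves C2.

For C3 we use a cavity argument, as in [4]. Let $\mu_j$ be the FVBM obtained by deleting unit $j$. Under $\theta^0$, the other units have density $\cosh h_j/\int\cosh h_j\,d\mu_j$ with respect to $\mu_j$. The denominator is at least one, so

$$
\mathbb E_{\theta^0}e^{ch_j^2}\le\int e^{ch_j^2}\cosh h_j\,d\mu_j.\tag{18}
$$

The measure $\mu_j$ does not depend on the $j$th row of $g$ or $Y$. For fixed $x$, as a function of that row, $h_j(x)$ is sub-Gaussian with bounded mean and variance proxy. In (b), this holds on the event that $Y$ without its $j$th row has squared norm at most $Cd$, to which we restrict.

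For small constant $c$, the average of (18) over the $j$th row is therefore bounded. Markov's inequality and a union bound show that, with probability tending to one, $\mathbb E_{\theta^0}e^{ch_j^2}\le n^2$ for all $j$. Condition C3 follows with $\Lambda=(\log n)^{2/3}$. □

### 4.2 A Lower Bound

The exponent in C1 cannot exceed one, even at high temperature. The construction is an Ising analogue of the one used for Gaussian graphical models in [17].

**Proposition 10.** *Suppose that $d/n\to\infty$. There is a sequence $A_n\to\infty$ such that every estimator $\hat m$ satisfies*

$$
\sup_\theta\mathbb P_\theta\Big(|\hat m-M_{12}|\ge\tfrac1{20}\sqrt{A_n/n}\Big)\ge\tfrac12-o(1),
$$

*where the supremum is over machines of width at most $1/2$.*

*Proof.* Let $A_n=\min\{\log((d-2)/n),\log n\}$, $t=\sqrt{A_n/n}$ and $m=\lfloor1/(2t)\rfloor$. For an $m$-element subset $\mathcal S$ of $\{3,\dots,d\}$, set

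$$
M_{1l}=M_{2l}=\tfrac12\operatorname{artanh}t\quad(l\in\mathcal S),\qquad M_{12}=\tfrac m4\log(1-t^2).
$$

Set all other parameters to zero. The width is $1/4+o(1)$, and $|M_{12}|\sim t/8$.

The choice of $M_{12}$ makes the first two units jointly uniform. The likelihood ratio against $\theta=0$ is therefore $1$ if $x_1\ne x_2$, and $\prod_{l\in\mathcal S}(1+tx_1x_l)$ otherwise. Under $\theta=0$, the product of the ratios for $\mathcal S$ and $\mathcal S'$ has mean

$$
\tfrac12+\tfrac12(1+t^2)^{|\mathcal S\cap\mathcal S'|}\le e^{t^2|\mathcal S\cap\mathcal S'|}.
$$

Mix the $n$-sample laws over a uniformly chosen $\mathcal S$. The hypergeometric moment generating function is bounded by the binomial one, so the $\chi^2$-divergence of this mixture from the null law satisfies

$$
1+\chi^2\le\mathbb Ee^{A_n|\mathcal S\cap\mathcal S'|}\le\exp\Big(\frac{m^2e^{A_n}}{d-2}\Big)\le e^{1/(4A_n)}\to1 .
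$$

Thus the two error probabilities of any test between them sum to at least $1-o(1)$. An estimate within $t/20$ of $M_{12}$ distinguishes them, which proves the claim. □

### 4.3 Learning the Distribution

At low temperature, a small parameter error can give a rare phase a large probability, so bounds in mean square do not suffice for learning the law of $X$. The exponential moments in Theorem 6 control this effect.

**Theorem 11.** *Suppose that $n\ge d^2$ and $d\ge2$, and take $\gamma=1/2$. Under C2 and C3,*

$$
\mathrm{KL}(\mathbb P_{\theta^0}\|\mathbb P_{\tilde\theta})=O_P\big(n^{o(1)}d^2/n\big).
$$

*For machines of width at most a fixed $\lambda$, the bound is $O_P(d^2/n)$, uniformly over $d$ and $\theta^0$. The corresponding total variation errors are $O_P(n^{o(1)}d/\sqrt n)$ and $O_P(d/\sqrt n)$.*

*Proof.* For $v\in\mathbb S$, with $Q_v$ as in Lemma 7,

$$
Q_v(x)-Q_v(x')=\tfrac12\sum_j(x_j-x_j')\{v_j(x)+v_j(x')\}.
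$$

By (5), we can write $Q_v(x)-\mathbb EQ_v=\langle c_x,v\rangle$, where $\|c_x\|^2\le20d^2L$. Also,

$$
\mathcal K(v):=\mathrm{KL}(\mathbb P_{\theta^0}\|\mathbb P_{\theta^0+v})=\log\sum_x\mathbb P_{\theta^0}(x)e^{\langle c_x,v\rangle}.
$$

Let $V=I_1^{-1}\bar Ps+\xi$, with $\xi$ from (15). By (9) and Lemma 3, $V\in\mathcal G(1)$. Since $d\le\sqrt n$, every $c_x$ lies in the range allowed by the definition of $\mathcal G(1)$. Jensen's inequality gives

$$
\mathbb E\mathcal K(V)\le\log\max_x\mathbb Ee^{\langle c_x,V\rangle}\le n^{o(1)}d^2/n .
$$

The remainder in (15) changes $\mathcal K$ by at most $\max_x\|c_x\|\|r\|\prec n^{-3}$. Since $\mathcal K\ge0$, Markov's inequality proves the first claim.

For width at most $\lambda$, both $L$ and $\|\mathsf I^{-1}\|$ are bounded in terms of $\lambda$. By (7) and the Cauchy–Schwarz inequality,

$$
\log\mathbb Ee^{\langle c_x,V\rangle}\le(C_\lambda+n^{o(1)}\rho^2)\|c_x\|^2/n=O(d^2/n).
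$$

This proves the second claim. Pinsker's inequality gives the total variation bounds. □

The rate $d/\sqrt n$ is the minimax rate found in [9] without computational constraints. The lower bound there uses weights of order $n^{-1/2}$, which have bounded width when $n\ge d^2$.

## 5 Conclusions

We have shown that the normal limit, CIs and Wald tests of [16] are available in polynomial time from $d^{1+\epsilon}$ observations, at every temperature, and that the exponent one cannot be lowered. The same estimator learns bounded-width machines from $O(d^2/\epsilon^2)$ observations to total variation error $\epsilon$. It learns the SK and Hopfield models to any fixed error from $d^{2+o(1)}$ observations.

These results concern the corrected estimator, and make no claim about the uncorrected MPLE. The number of blocks grows very quickly as $\gamma$ decreases, so the construction would need refinement before practical use. It remains open whether $d=o(n)$ is sufficient, and whether comparable results hold in the presence of hidden units.
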